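# Learning convex bodies without rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of Kern's theorem that convex bodies in $\mathbb R^d$ are PAC-learnable from uniformly distributed positive examples, whatever the distribution of the negative ones. The proof consists of one cut-and-translate argument and one averaging argument. It shows that the convex hull of $\lceil 2(4d/\varepsilon)^d\ln(4/(\varepsilon\delta))\rceil$ examples suffices.

*Keywords:* PAC learning, convex bodies, random polytopes, Minkowski sums

## 1. Introduction

We consider the class $\mathcal C_R$ of convex bodies (compact convex sets with nonempty interior) lying in a bounded region $R\subseteq\mathbb R^d$, where $d$ is fixed. In Valiant's model [11], an unknown target $K\in\mathcal C_R$ is observed through independent *positive examples*, drawn from a distribution $D^+$ on $K$, and *negative examples*, drawn from a distribution $D^-$ on $R\setminus K$. A hypothesis $H\in\mathcal C_R$ is *$\varepsilon$-good* if

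$$D^+(K\setminus H)\le\varepsilon\qquad\text{and}\qquad D^-(H\setminus K)\le\varepsilon .$$

The class is *learnable* if some algorithm, for every target and all $\varepsilon,\delta\in(0,1)$, finds an $\varepsilon$-good hypothesis with probability at least $1-\delta$, in time polynomial in $1/\varepsilon$ and $1/\delta$. Examples and operations on real numbers have unit cost.

Kern [7, Theorem 2.6] proved that $\mathcal C_R$ is learnable when $D^+$ is uniform on $K$ and $D^-$ is arbitrary. The hypothesis $H$ is the convex hull of $n$ positive examples. What has to be shown is that $H$ fills most of $K$, for a polynomial sample size $n$ that does not depend on the shape of $K$.

In Section 2 we do this by attaching a small copy $C=tK$ of the target to every example. By averaging, these copies cover most of the Minkowski sum $K+C$. They lie in $H+C$, so $H+C$ misses little of $K+C$. Finally, adding $C$ to both bodies can only increase the missed volume, so $H$ misses little of $K$.

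Several other proofs are known. Kern rounds $K$ by the Löwner–John theorem, lays a grid over it, estimates the volume of the cubes near the boundary, and shows that all inner cubes are hit. The theorem also follows, with a better power of $1/\varepsilon$, from results on random polytopes that rest on symmetrization [5], on cap coverings [1], or on the metric entropy of convex bodies [2]. The simplest earlier argument we know is Naszódi's [8], which generalizes results of Giannopoulos and Milman [4]. It gives the stronger conclusion that $H$ contains a large homothetic copy of $K$, but it relies on two substantial results: Grünbaum's inequality for halfspaces through the centroid, and the $\varepsilon$-net theorem.

Thus both Kern and Naszódi first find a good position or center for $K$, and then show that the sample meets every member of a family of sets. Our proof needs neither step. It uses only Fubini's theorem, Markov's inequality, and the fact that a polytope is an intersection of finitely many halfspaces.

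The two ingredients have precedents. For convex sets, the inequality of Lemma 2.1 is a classical consequence of the monotonicity of mixed volumes, and Brunel [2] uses this monotonicity with $C$ a ball. We prove the inequality directly, by cuts reminiscent of the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality [6]. Covering most of a set by random translates is an idea of Rogers [9]. The set $G$ in Lemma 2.2 is a convolution body, and such bodies were applied to random polytopes by Schütt [10]. We have not found this combination in the literature.

## 2. The main result

We write $A+C=\{a+c: a\in A,\ c\in C\}$. The first lemma says that adding a set does not decrease the missed volume.

**Lemma 2.1.** *Let $K,C\subseteq\mathbb R^d$ be nonempty compact sets and let $H\subseteq K$ be a convex polytope. Then*

$$\operatorname{vol}(K)-\operatorname{vol}(H)\le\operatorname{vol}(K+C)-\operatorname{vol}(H+C).$$

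**Proof.** Write $H=\{x: v_j\cdot x\le b_j,\ j=1,\dots,m\}$ and cut $K$ down to $H$ one inequality at a time:

$$K_0:=K,\qquad K_j:=\{x\in K_{j-1}: v_j\cdot x\le b_j\},$$

so that $K_m=H$. Let $c_j$ maximize $v_j\cdot c$ over $c\in C$. Every $y\in K_j+C$ satisfies $v_j\cdot y\le b_j+v_j\cdot c_j$, while every point of $(K_{j-1}\setminus K_j)+c_j$ violates this inequality. Hence

$$(K_{j-1}\setminus K_j)+c_j\ \subseteq\ (K_{j-1}+C)\setminus(K_j+C).$$

Taking volumes gives

$$\operatorname{vol}(K_{j-1})-\operatorname{vol}(K_j)\le\operatorname{vol}(K_{j-1}+C)-\operatorname{vol}(K_j+C).$$

Now sum over $j$. $\square$

Next let $K$ be a convex body of volume $1$, let $t>0$, and put $C:=tK$. By convexity $K+C=(1+t)K$, so

$$\operatorname{vol}(C)=t^d,\qquad \operatorname{vol}(K+C)=1+\alpha,\qquad\text{where }\alpha:=(1+t)^d-1 .$$

Let $p(y)$ be the probability that $y\in x+C$, where $x$ is uniform in $K$. The second lemma says that most points of $K+C$ have a fair chance of being covered.

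**Lemma 2.2.** *The set $G:=\{y\in K+C: p(y)\ge t^d/2\}$ satisfies*

$$\operatorname{vol}\big((K+C)\setminus G\big)\le2\alpha .$$

**Proof.** We have $p(y)=\operatorname{vol}(K\cap(y-C))\le t^d$ and, by Fubini's theorem,

$$\int_{K+C}p(y)\,dy=\mathbb E\operatorname{vol}(x+C)=t^d .$$

So the function $1-p/t^d$ is nonnegative and has integral $\alpha$ over $K+C$. It exceeds $1/2$ on $(K+C)\setminus G$, and the claim follows. $\square$

Together, the lemmas give Kern's theorem.

**Theorem 2.3.** *If $D^+$ is uniform on the target and $D^-$ is arbitrary, then $\mathcal C_R$ is learnable. More precisely, for every target $K$ and all $\varepsilon,\delta\in(0,1)$, the convex hull $H$ of*

$$n=\left\lceil 2\left(\frac{4d}{\varepsilon}\right)^{d}\ln\frac4{\varepsilon\delta}\right\rceil$$

*positive examples $x_1,\dots,x_n$ is $\varepsilon$-good with probability at least $1-\delta$.*

**Proof.** Scaling changes no ratio of volumes, so in the analysis we may assume $\operatorname{vol}(K)=1$. Take $t:=\varepsilon/(4d)$ and let $C,\alpha,p,G$ be as above. Then $\alpha\le e^{\varepsilon/4}-1\le\varepsilon/3$.

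All the sets $x_i+C$ lie in $H+C$. Hence a given point $y\in G$ lies outside $H+C$ with probability at most

$$(1-p(y))^n\le e^{-nt^d/2}\le\varepsilon\delta/4 .$$

Since $\operatorname{vol}(G)\le1+\alpha\le4/3$, the expected volume of $G\setminus(H+C)$ is at most $\varepsilon\delta/3$. By Markov's inequality, this volume is at most $\varepsilon/3$ with probability at least $1-\delta$. In that event, Lemmas 2.1 and 2.2 give

$$D^+(K\setminus H)=\operatorname{vol}(K\setminus H)\le\operatorname{vol}\big((K+C)\setminus(H+C)\big)\le2\alpha+\frac\varepsilon3\le\varepsilon .$$

Since $H\subseteq K$, we have $D^-(H\setminus K)=0$ for every $D^-$. Since $n\ge d+1$, the hull almost surely has nonempty interior, and so belongs to $\mathcal C_R$. Finally, $n$ is polynomial in $1/\varepsilon$ and $\ln(1/\delta)$, and the list of examples already represents $H$. If the facets are wanted, testing all $d$-tuples of examples finds them in $O(n^{d+1})$ operations. $\square$

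## 3. Remarks

The shorter proof costs nothing in sample size compared with [7]. The argument there takes $N\log(N/\delta)$ examples, where $N\ge\operatorname{vol}(B^d)(8d^{3/2}/\varepsilon)^d$ and $B^d$ is the unit ball. As $B^d$ contains a cube of side $2/\sqrt d$, we have $N\ge(16d/\varepsilon)^d$, so the bound in Theorem 2.3 is smaller. Neither bound has the best exponent of $1/\varepsilon$ for the convex hull, which is $(d+1)/2$; see [2].

The proof of Lemma 2.1 has a consequence outside learning theory, because it does not require $K$ or $C$ to be convex. Any convex body $A\subseteq K$ is an intersection of countably many halfspaces. The first $m$ cuts give

$$\operatorname{vol}(K)-\operatorname{vol}(K_m)\le\operatorname{vol}(K+C)-\operatorname{vol}(K_m+C)\le\operatorname{vol}(K+C)-\operatorname{vol}(A+C),$$

and $\operatorname{vol}(K_m)$ decreases to $\operatorname{vol}(A)$. Now take $K=A+B$, where $B$ is compact and translated so as to contain the origin. We obtain

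$$\operatorname{vol}(A+B)+\operatorname{vol}(A+C)\le\operatorname{vol}(A+B+C)+\operatorname{vol}(A)$$

for every convex body $A$ and all nonempty compact sets $B,C$. This inequality was conjectured by Fradelizi, Madiman and Zvavitch [3, Conjecture 3.11], who proved it when $B$ is a zonoid.
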